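\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\mean}{\mathsf{E}}
\newcommand{\prob}{\mathsf{P}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Identification of stable laws by linear forms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $X_1,X_2,\dots$ be independent and identically distributed, let $0<\alpha<2$, and let the real numbers $a_j$ satisfy $\sum|a_j|^\delta<\infty$ for some $\delta<\alpha$. We prove that $\alpha$-stability of $\sum a_jX_j$ forces stability of $X_1$ if and only if $\sum|a_j|^z$ has no zeros on the line $\re z=\alpha$ and $\sum\sign(a_j)|a_j|^z$ has no zeros in the half-plane $\re z\geqslant\alpha$, except possibly $z=\alpha$. No assumption is made on the law of $X_1$. We also decide, for each individual stable law and each family of such forms, whether a non-stable law gives the same distributions to the forms. It follows that Zolotarev's transformation $X_1-(X_2+X_3)/2$, used in estimating the characteristic exponent, forces stability exactly when $\alpha>1$. For $\alpha<1$ no single form that removes the shift does so, but strict stability of two suitable forms is enough.
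\end{abstract}

\section{Introduction}

Heavy-tailed data have often been transformed linearly before a stable law is fitted to them, either by a physical filter or by the statistician. It is therefore natural to ask when a stable output implies a stable input. For the normal law the answer is ``always'', by the theorem of \citet{Cramer}. This paper gives the answer for the other stable laws.

We write the characteristic function of a non-degenerate stable law, for $t>0$, as
\begin{equation}\label{eq:cf}
\varphi_0(t)=\exp\{\lambda(i\gamma t-t^\alpha+i\beta\omega(t))\},\qquad
\omega(t)=\begin{cases}t^\alpha\tan(\pi\alpha/2),&\alpha\neq1,\\ -(2/\pi)\,t\log t,&\alpha=1.\end{cases}
\end{equation}
Here $|\beta|\leqslant1$, $\lambda>0$ and $\gamma\in\mathbb R$. The exponent $\alpha\in(0,2)$ is fixed throughout. The law is totally skewed if $|\beta|=1$.

The question arises directly in the estimation method of \citet{Zolotarev}. His logarithmic moment estimates require strictly stable data, so each triple of observations is first replaced by
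\begin{equation}\label{eq:zol}
Z_\xi=X_1-\xi X_2-(1-\xi)X_3,\qquad 0<\xi\leqslant1/2 .
\end{equation}
\citet{YS} take $\xi=1/2$, bound the quadratic deviation of the resulting estimate of $\alpha$, and use it to argue that increments of plasma fluxes are stable. The algorithm sees only the transformed sample. Can that sample be exactly stable when the observations are not?

A \emph{form} is a finite or infinite sequence $a=(a_j)$ of non-zero real numbers. Let $\cA$ be a non-empty family of forms such that, for some $\delta\in(0,\alpha)$,
\begin{equation}\label{eq:sum}
\sum_j|a_j|^\delta<\infty\quad\text{for all }a\in\cA .
\end{equation}
The \emph{outputs} of a random variable $X$ are the laws of
$$L_a(X)=\sum_ja_jX_j,\qquad a\in\cA,$$
where the $X_j$ are independent copies of $X$. Every statement about an output includes the almost sure convergence of the series. For $\re z>\delta$ put
$$
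A_a(z)=\sum_j|a_j|^z,\qquad B_a(z)=\sum_j\sign(a_j)|a_j|^z .
$$
Let $m_A(z)$ be the least multiplicity of $z$ as a zero of $A_a$, over $a\in\cA$, and define $m_B(z)$ in the same way. Thus $m_B(z)=0$ means that some $B_a(z)\neq0$, and $m_B\equiv\infty$ if all $B_a$ vanish identically.

We say that $\cA$ \emph{forces stability} if every $X$ whose outputs are all $\alpha$-stable is itself stable. The first main result is the following.

\begin{thm}\label{th:force}
Let $0<\alpha<2$ and assume \eqref{eq:sum}. The family $\cA$ forces stability if and only if
$$
m_A(z)=0\ \text{ for }\re z=\alpha,\qquad\text{and}\qquad m_B(z)=0\ \text{ for }\re z\geqslant\alpha,\ z\neq\alpha .
$$
\end{thm}

The second result treats each stable law separately. We say that $\cA$ \emph{recognizes} a stable law $P$ if every law with the same outputs as $P$ is stable. We say that $\cA$ \emph{loses the skewness} if $m_B(\alpha)\geqslant1$ in the case $\alpha\ne1$, or $m_B(1)\geqslant2$ in the case $\alpha=1$. This means that the outputs of \eqref{eq:cf} do not depend on $\beta$.

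\begin{thm}\label{th:rec}
Let $0<\alpha<2$, assume \eqref{eq:sum}, and let $P$ be a law \eqref{eq:cf} for which the series $L_a$ converge.

{\rm I.} Suppose that $|\beta|<1$ or that $\cA$ loses the skewness. Then $\cA$ recognizes $P$ if and only if
\begin{itemize}
\item[\rm(i)] $m_A(z)=0$ for $\re z=\alpha$, and
\item[\rm(ii)] $m_B(z)=0$ for $\re z\geqslant\alpha$, $z\notin\{\alpha,1\}$, and in addition $m_B(1)\leqslant1$ if $\alpha<1$.
\end{itemize}

{\rm II.} Suppose that $|\beta|=1$ and that $\cA$ does not lose the skewness. Then $\cA$ recognizes $P$ if and only if
\begin{itemize}
\item[\rm(iii)] there is no $z$ with $\re z=\alpha$ at which both $m_A(z)>0$ and $m_B(z)>0$, and
\item[\rm(iv)] every real $x>\alpha$ with $m_B(x)>0$ satisfies $m_B(x)=1$ and $x\in\{1,5,7,9,\dots\}$.
\end{itemize}
\end{thm}

The number $3$ is absent from (iv) because adding a small cubic term to the exponent of a totally skewed law gives another probability law (Lemma~\ref{l:cubic}).

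The closest earlier work is Section~6 of \citet{JMRS}. They solve the problem for integrals with respect to a L\'evy process, where the input is infinitely divisible by assumption. For sums of arbitrary identically distributed variables they treat finitely many positive coefficients and a totally skewed output. There the Laplace transform is available, and the criterion is that $A_a$ has no zeros on the line $\re z=\alpha$. Part II contains this criterion, since for positive coefficients $B_a=A_a$ has no real zeros. Part I shows that it is not sufficient when $|\beta|<1$, even for positive coefficients: the line must be replaced by a half-plane. Conditions on both $A_a$ and $B_a$ along the line occur in the inverse problem for regular variation \citep{DMRS}. Sufficient conditions for recovering a general law from a form with positive coefficients are given by \citet{Belomestny}.

Reducing questions on linear forms to the zeros of exponential sums goes back to \citet{Linnik}; see also \citet{KLR}. So does the special role of real zeros. Small perturbations of the phase of a stable characteristic function were used by \citet{Marcus} to construct non-stable vectors with stable projections. Lemma~\ref{l:poly} follows the classical argument for the theorem of \citet{Marcinkiewicz}.

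\section{Equations for the modulus and the phase}

For a function $g$ on $(0,\infty)$ define
$$
T^A_ag(t)=\sum_jg(|a_j|t),\qquad T^B_ag(t)=\sum_j\sign(a_j)\,g(|a_j|t).
$$

\begin{lemma}\label{l:apriori}
Suppose that the outputs of $X$ are $\alpha$-stable. Then its characteristic function $\varphi$ has no zeros. Write $\log\varphi(t)=-u(t)+iv(t)$ for $t>0$, using the continuous branch. Then
\begin{equation}\label{eq:u}
0\leqslant u(t)\leqslant Ct^\alpha\qquad\text{for all }t>0 .
\end{equation}
If $\alpha>1$, then $\mean|X|<\infty$, and the outputs of $X-\mean X$ are the centred outputs of $X$. If $\alpha\leqslant1$ or $\mean X=0$, then, as $t\to0$,
\begin{equation}\label{eq:v}
v(t)=O(t^\alpha)\quad(\alpha\neq1),\qquad v(t)=O(t\log(1/t))\quad(\alpha=1),
\end{equation}
and the logarithm of the characteristic function of $L_a(X)$ equals $-T^A_au+iT^B_av$ for $t>0$.
\end{lemma}

\begin{proof}
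The product $\prod_j|\varphi(a_jt)|$ equals $\exp(-\lambda_at^\alpha)$, and no factor exceeds $1$. This gives the absence of zeros and \eqref{eq:u}. The truncation inequality for $|\varphi|^2$ and the weak symmetrization inequality now give $\prob(|X|>x)\leqslant Cx^{-\alpha}$.

The bounds \eqref{eq:v} follow from this tail estimate. One uses $|e^{iy}-1|\leqslant\min(2,|y|)$ if $\alpha\leqslant1$, and $|e^{iy}-1-iy|\leqslant\min(2|y|,y^2)$ if $\alpha>1$ and $\mean X=0$. By \eqref{eq:sum}, the series $\sum_j\log\varphi(a_jt)$ then converges absolutely and locally uniformly, which proves the last assertion.

For $\alpha>1$ apply this computation to $X-\mean X$. The series $L_a(X-\mean X)$ converges and differs from $L_a(X)$ by a constant. The logarithm of its characteristic function is $O(t^\alpha)$, so it is centred.
\end{proof}

Accordingly, when $\alpha>1$ and we wish to prove that $X$ is stable, we centre both $X$ and $P$. Note that \eqref{eq:u} holds at both ends of the half-line, while \eqref{eq:v} holds only at the origin. This is why the theorems involve a line for $A$ and a half-plane for $B$.

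Fix $\rho\in(\delta,\alpha)$. Let $\mathcal C$ be the class of continuous functions $g$ on $(0,\infty)$ with $g(t)=O(t^\rho)$ as $t\to0$. For $g\in\mathcal C$ put
$$
\widehat g(z)=\int_0^1g(t)\,t^{-z-1}\,dt,\qquad\re z<\rho .
$$
A \emph{quasi-polynomial} is a finite linear combination of functions $t^\zeta\log^kt$ with $\re\zeta>\rho$. The transform of $t^\zeta\log^kt$ is $(-1)^kk!\,(\zeta-z)^{-k-1}$. Let $(T,D)$ be one of the pairs $(T^A_a,A_a)$, $(T^B_a,B_a)$. Then
\begin{equation}\label{eq:eigen}
T(t^\zeta\log^kt)=\partial_\zeta^k\bigl(D(\zeta)t^\zeta\bigr).
\end{equation}
In particular, $T$ annihilates $t^\zeta\log^kt$ when $\zeta$ is a zero of $D$ of multiplicity greater than $k$.

\begin{lemma}\label{l:mellin}
Let $D\not\equiv0$ and $g\in\mathcal C$, and suppose that $r=Tg$ is a quasi-polynomial.
\begin{itemize}
\item[\rm(a)] The function $\widehat g$ extends meromorphically to $\mathbb C$. At a point with $\re z>\delta$, the order of its pole is at most the order of the zero of $D$ plus the order of the pole of $\widehat r$.
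\item[\rm(b)] If $r(t)=ct^\alpha$ and $g(t)=O(t^\alpha)$ as $t\to\infty$, then $\widehat g$ has no poles in $\re z>\alpha$.
\item[\rm(c)] If $r=0$ and $\widehat g$ has no poles in $\re z<\eta$, then $\int_0^1|g(t)|^2t^{-2x-1}dt<\infty$ for all $x<\eta$.
\item[\rm(d)] If $\widehat g$ has finitely many poles, all in $\re z>\rho$, then $g$ is the quasi-polynomial whose transform has the same principal parts.
\end{itemize}
\end{lemma}

\begin{proof}
Write $Tg(t)=\sum c_jg(b_jt)$ with $b_j>0$. A change of variable gives, for $\delta<\re z<\rho$,
\begin{equation}\label{eq:DH}
\widehat r(z)=D(z)\widehat g(z)+H(z),\qquad H(z)=\sum_jc_j\int_1^{b_j}(b_j/t)^zg(t)\,\frac{dt}t .
\end{equation}
Take any $x_0\in(\delta,\rho)$. If $b_j<1$ and $\re z\geqslant x_0$, then
\begin{equation}\label{eq:dom}
|(b_j/t)^zg(t)|\leqslant b_j^{x_0}\,|g(t)|\,t^{-x_0},\qquad b_j\leqslant t\leqslant1 .
\end{equation}
The finitely many remaining terms of $H$ are entire. Hence $H$ is analytic in $\re z>\delta$, and (a) follows.

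Under the assumptions of (b), the same change of variable shows that $-\int_1^\infty g(t)t^{-z-1}dt$ satisfies \eqref{eq:DH} in place of $\widehat g$ for $\re z>\alpha$. So it coincides with $\widehat g$ there, which proves (b).

In (d), subtract from $g$ the quasi-polynomial in question. The new $\widehat g$ is entire. The new $r$ is a quasi-polynomial whose transform has no poles, by \eqref{eq:DH}, so $r=0$. Thus in both (c) and (d) we may assume $Tg=0$.

Merge the terms with equal $b_j$, delete those that cancel, and rescale $t$ in the equation $Tg=0$. We may then assume that $1=b_1>b_2>\cdots$ and that the $c_j$ are non-zero integers. By \eqref{eq:dom}, $H$ is bounded in $\re z\geqslant x_0$. By \eqref{eq:dom} and the inequality of Minkowski together with Plancherel's theorem, its $L^2$ norms on vertical lines in this half-plane are bounded as well.

Fix $x_1\in(x_0,\rho)$, $x_2>x_1$ and $0<R<(x_1-x_0)/2$. We claim that there is $c>0$ such that every $z$ with $x_1\leqslant\re z\leqslant x_2$ is the centre of a circle of radius at most $R$ on which $|D|\geqslant c$. Otherwise there are points $z_n$ for which this fails with $c=1/n$. Along a subsequence, $\re z_n$ converges to some $x$, and $D(\cdot+i\im z_n)$ converges locally uniformly to $D_\infty(z)=\sum c_je^{i\theta_j}b_j^z$, where $\theta_1=0$. Since $D_\infty(z)\to c_1$ as $z\to+\infty$, the zeros of $D_\infty$ are isolated. A small circle about $x$ that avoids them gives a contradiction.

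If $\widehat g=-H/D$ has no poles in $\re z\leqslant x_2+R$, the maximum principle and the mean value inequality give, for $x_1\leqslant\re z\leqslant x_2$,
\begin{equation}\label{eq:max}
|\widehat g(z)|^2\leqslant c^{-2}\max_{|\zeta-z|\leqslant R}|H(\zeta)|^2\leqslant C\iint_{|\zeta-z|\leqslant2R}|H|^2 .
\end{equation}
So the $L^2$ norms of $\widehat g$ on vertical lines are bounded in $\re z\leqslant x_2$; for $\re z\leqslant x_1$ this is just Plancherel's theorem. The Paley--Wiener theorem now yields (c), since $R$ may be taken arbitrarily small.

In (d), $\widehat g$ is bounded in $\re z\leqslant x_2$ for every $x_2$, by \eqref{eq:max}. It is also bounded for large $\re z$, where $|D|\geqslant1/2$. As $\widehat g(z)\to0$ for $z\to-\infty$, Liouville's theorem gives $\widehat g=0$, so $g=0$ on $(0,1]$. The equation $c_1g(t)=-\sum_{j\geqslant2}c_jg(b_jt)$ extends this to $(0,b_2^{-n}]$ for every $n$.
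\end{proof}

We shall also use the following direct consequence of the definition. If $g(t)=O(t^\alpha\log^k(1/t))$ at the origin, then $\widehat g$ is analytic in $\re z<\alpha$, and a pole on the line $\re z=\alpha$ has order at most $k+1$.

\section{Non-stable laws with stable outputs}

Let $f_0$ be the density of the law \eqref{eq:cf}. We need the following standard facts \citep[Chapter~2]{Zolotarev}. If $|\beta|<1$, then $f_0(x)\geqslant c(1+|x|)^{-1-\alpha}$ on $\mathbb R$. If $\beta=1$, the same bound holds on $[x_0,\infty)$ for each interior point $x_0$ of the support, with $c$ depending on $x_0$. The support is $[\lambda\gamma,\infty)$ for $\alpha<1$ and $\mathbb R$ otherwise. For $\beta=1$ the L\'evy density is $C_0x^{-1-\alpha}$ on $x>0$, and $\varphi_0(t)=\exp\kappa_0(-it)$, where
\begin{equation}\label{eq:kappa}
\kappa_0(s)=-\lambda\gamma s+\begin{cases}-\lambda s^\alpha/\cos(\pi\alpha/2),&\alpha\ne1,\\ (2\lambda/\pi)s\log s,&\alpha=1,\end{cases}
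\qquad \kappa_0''(s)=c_0s^{\alpha-2},\quad c_0>0 .
\end{equation}

Let $q$ be a quasi-polynomial with $|\re q(t)|\leqslant Ct^\alpha$ on $(0,\infty)$. We say that $q$ has \emph{order} $\mu>0$ if $t^kq^{(k)}(t)=O(t^\mu)$ at the origin for every $k\geqslant0$. For small real $\eps$ put $\varphi_\eps=\varphi_0e^{\eps q}$ on $t>0$, with $\varphi_\eps(0)=1$ and $\varphi_\eps(-t)=\overline{\varphi_\eps(t)}$. Define
$$
f_\eps(x)=\frac1\pi\re\int_0^\infty e^{-itx}\varphi_\eps(t)\,dt,\qquad
\dot f(x)=\frac1\pi\re\int_0^\infty e^{-itx}\varphi_0(t)q(t)\,dt .
$$

\begin{lemma}\label{l:pert}
If $q$ has order $\mu$, then for all sufficiently small $|\eps|$
$$
|f_\eps(x)-f_0(x)|\leqslant\frac{C|\eps|}{(1+|x|)^{1+\mu}},\qquad
|f_\eps(x)-f_0(x)-\eps\dot f(x)|\leqslant\frac{C\eps^2}{(1+|x|)^{1+2\mu}} .
$$
\end{lemma}

\begin{proof}
Let $\nu>0$, and let $h$ satisfy $|t^kh^{(k)}(t)|\leqslant Kt^\nu(1+t)^{-\nu-2}$ for $0\leqslant k\leqslant\lfloor\nu\rfloor+2$. Then
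\begin{equation}\label{eq:symbol}
\Bigl|\int_0^\infty e^{-itx}h(t)\,dt\Bigr|\leqslant C_\nu K(1+|x|)^{-1-\nu}.
\end{equation}
This is clear for $|x|\leqslant1$. For $|x|>1$, split the integral by a smooth cutoff at $t\asymp1/|x|$. Estimate the part near the origin directly, and integrate the other part by parts $\lfloor\nu\rfloor+2$ times.

For small $|\eps|$ we have $|\varphi_\eps(t)|\leqslant\exp(-\lambda t^\alpha/2)$. The operator $t\,d/dt$ brings down only factors that are bounded near $0$ and grow at most polynomially. Hence \eqref{eq:symbol} applies to $\varphi_0(e^{\eps q}-1)$ with $\nu=\mu$ and $K=C|\eps|$. It also applies to $\varphi_0(e^{\eps q}-1-\eps q)$ with $\nu=2\mu$ and $K=C\eps^2$.
\end{proof}

In particular $f_\eps$ is integrable. If it is non-negative, it is a probability density with characteristic function $\varphi_\eps$. This law has the same outputs as \eqref{eq:cf} whenever
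\begin{equation}\label{eq:same}
T^A_a\re q=T^B_a\im q=0\qquad\text{for all }a\in\cA .
\end{equation}
Indeed, the products of characteristic functions then have the same limits, and for series of independent terms convergence in law implies almost sure convergence.

We use three kinds of perturbation:
\begin{equation}\label{eq:q}
\begin{aligned}
q(t)&=\re t^\zeta, &&\re\zeta=\alpha,\ \zeta\neq\alpha;\\
q(t)&=i\re t^\zeta, &&\re\zeta\geqslant\alpha,\ \zeta\notin\{\alpha,1\};\\
q(t)&=i\,t^\zeta\log t, &&\zeta\text{ real},\ \zeta>\alpha .
\end{aligned}
\end{equation}
The first two have order $\re\zeta$, and the third has every order less than $\zeta$. So all have order $\alpha$. Since the functions $t^\zeta\log^kt$ are linearly independent, none of the resulting $\varphi_\eps$ with $\eps\neq0$ is stable. Lemma~\ref{l:pert} and the lower bound on $f_0$ immediately give the following.

\begin{lemma}\label{l:interior}
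If $|\beta|<1$ and $q$ is one of the functions \eqref{eq:q}, then $\varphi_\eps$ is a characteristic function for all sufficiently small $|\eps|$.
\end{lemma}

For $\beta=1$ the left tail of $f_0$ is too thin for this argument, and the perturbation itself must be positive there.

\begin{lemma}\label{l:real}
Let $\beta=1$ and let $\zeta>\alpha$ be real. Put $q(t)=it^\zeta$ if $\zeta$ is not an odd integer, and $q(t)=it^\zeta\log t$ if it is. Then $\varphi_\eps$ is a characteristic function for all sufficiently small $\eps$ of a suitable sign.
\end{lemma}

\begin{proof}
Put $d=-\pi^{-1}\cos(\pi\zeta/2)$ in the first case and $d=\frac12\sin(\pi\zeta/2)$ in the second. In both cases $d\neq0$.

By \eqref{eq:symbol}, replacing $\varphi_0(t)$ by $e^{-t}$ in the definition of $\dot f$ causes an error $o(|x|^{-1-\zeta})$. We have $\int_0^\infty e^{-itx-t}t^\zeta dt=\Gamma(1+\zeta)(1+ix)^{-1-\zeta}$. This identity and its derivative in $\zeta$ give
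$$
\dot f(x)\sim d\,\Gamma(1+\zeta)|x|^{-1-\zeta},\qquad x\to-\infty .
$$
If $\alpha<1$ and $x\leqslant\lambda\gamma$, we may rotate the contour to $t=is$, $s>0$, by \eqref{eq:kappa}. This gives
$$
\dot f(x)=d\int_0^\infty s^\zeta e^{sx+\kappa_0(s)}ds ,
$$
which has the sign of $d$. Since $\dot f$ is continuous, for every $\alpha$ there is an interior point $x_0$ of the support such that
$$
d\dot f(x)\geqslant c(1+|x|)^{-1-\zeta},\qquad x\leqslant x_0 .
$$

Take $\eps$ with the sign of $d$, and apply Lemma~\ref{l:pert} with $\max(\alpha,\zeta/2)<\mu<\zeta$. For small $|\eps|$, its second estimate gives $f_\eps\geqslant0$ on $(-\infty,x_0]$. Its first estimate gives $f_\eps\geqslant0$ on $[x_0,\infty)$.
\end{proof}

\begin{lemma}\label{l:cubic}
Let $\beta=1$ and $q(t)=it^3$. Then $\varphi_\eps$ is a characteristic function for all sufficiently small $\eps>0$.
\end{lemma}

\begin{proof}
Here $\varphi_\eps(t)=\exp\kappa(-it)$ with $\kappa(s)=\kappa_0(s)+\eps s^3$. For $\sigma>0$,
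\begin{equation}\label{eq:ridge}
\begin{split}
\kappa(\sigma)-\re\kappa(\sigma+iy)&=C_0\int_0^\infty(1-\cos yx)e^{-\sigma x}x^{-1-\alpha}dx+3\eps\sigma y^2\\
&\geqslant c\min(\sigma^{\alpha-2}y^2,|y|^\alpha)+3\eps\sigma y^2 ,
\end{split}
\end{equation}
as one sees by restricting the integral to $x\leqslant\min(1/\sigma,1/|y|)$. We may therefore move the contour of inversion to $\re s=\sigma$. At the point $x=-\kappa'(\sigma)$, with $V=\kappa''(\sigma)=c_0\sigma^{\alpha-2}+6\eps\sigma$, we obtain
$$
f_\eps(x)=\frac{e^{\sigma x+\kappa(\sigma)}}{2\pi\sqrt V}\int_{\mathbb R}e^{\Psi(\tau)}d\tau,\qquad
\Psi(\tau)=\kappa\Bigl(\sigma+\frac{i\tau}{\sqrt V}\Bigr)-\kappa(\sigma)-\frac{i\tau\kappa'(\sigma)}{\sqrt V}.
$$

On the line $\re s=\sigma$ we have $|\kappa'''|\leqslant2V/\sigma$. Also $\sigma\sqrt V\geqslant\sqrt{c_0}\,\sigma^{\alpha/2}$. Hence
$$\Psi(\tau)=-\tau^2/2+O(|\tau|^3\sigma^{-\alpha/2})$$
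uniformly in $\eps>0$.

Next let $\sigma\geqslant1$. If $6\eps\sigma\geqslant V/2$, then \eqref{eq:ridge} gives $\re\Psi(\tau)\leqslant-\tau^2/4$. Otherwise $V\leqslant2c_0\sigma^{\alpha-2}\leqslant2c_0$, and \eqref{eq:ridge} gives $\re\Psi(\tau)\leqslant-c'\min(\tau^2,|\tau|^\alpha)$. By dominated convergence, the integral of $e^\Psi$ tends to $\sqrt{2\pi}$ as $\sigma\to\infty$, uniformly in $\eps>0$.

So there is $\sigma_1$, independent of $\eps$, such that $f_\eps(-\kappa'(\sigma))>0$ for $\sigma\geqslant\sigma_1$. Since $\kappa'(\sigma)\to\infty$ as $\sigma\to\infty$, this shows that
$$
f_\eps(x)>0\qquad\text{for }x\leqslant-\kappa_0'(\sigma_1)-3\eps\sigma_1^2 .
$$
By \eqref{eq:kappa}, the point $-\kappa_0'(\sigma_1)$ is interior to the support of $f_0$. Choose an interior point $x_0$ to its left. For small $\eps$ the last inequality covers $(-\infty,x_0]$, and Lemma~\ref{l:pert} covers $[x_0,\infty)$.
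\end{proof}

\section{Totally skewed laws and proofs of the theorems}

Two further lemmas show that, in Part II, there are no obstructions other than those named in the theorem. The idea is that a non-real zero would make the left tail of $X$ change sign.

\begin{lemma}\label{l:landau}
Let $\beta=1$, suppose that $\cA$ does not lose the skewness, and assume {\rm(iii)} and {\rm(iv)}. Let $X$ have the same outputs as $P$, both being centred if $\alpha>1$. Then $\varphi(t)=\varphi_0(t)e^{ip(t)}$, where $p$ is a real odd polynomial with no cubic term.
\end{lemma}

\begin{proof}
Write $\log\varphi-\log\varphi_0=-g+iw_0$. By Lemma~\ref{l:apriori}, $T^A_ag=T^B_aw_0=0$ for all $a\in\cA$, and $\widehat g$, $\widehat w_0$ are analytic in $\re z<\alpha$.

By Lemma~\ref{l:mellin}(a,b), the poles of $\widehat g$ lie on the line $\re z=\alpha$, at points with $m_A>0$. None is real, because $A_a$ is positive on the real axis.

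Since the skewness is not lost, some $B_a$ is not identically zero. It has no zeros with large real part, so it has finitely many in $[\alpha,\infty)$. Thus $\widehat w_0$ has finitely many real poles. By Lemma~\ref{l:mellin}(a), condition (iv) and the assumption on skewness, they are simple and lie at odd integers $k\geqslant\alpha$, $k\neq3$, with $m_B(k)>0$. Let $p$ be the real odd polynomial whose transform has the same principal parts at these poles, and put $w=w_0-p$. Then $T^B_aw=0$ by \eqref{eq:eigen}, and $\widehat w$ has no real poles.

We shall show that $\widehat g$ and $\widehat w$ are entire. Lemma~\ref{l:mellin}(d) then gives $g=w=0$, as required.

For a complex function $h\in\mathcal C$ put
$$
\Lambda[h](z)=-\sin(\pi z/2)\,\widehat{\re h}(z)-\cos(\pi z/2)\,\widehat{\im h}(z).
$$
Let $M(z)=\mean[\,|X|^z;\,X<0]$. For $0<\re z<\min(\alpha,1)$, the Mellin transforms of $1-\cos t$ and $\sin t$ and Fubini's theorem give
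$$
\frac{\pi M(z)}{\Gamma(1+z)}=\sin\frac{\pi z}2\int_0^\infty\frac{1-\re\varphi(t)}{t^{z+1}}\,dt-\cos\frac{\pi z}2\int_0^\infty\frac{\im\varphi(t)}{t^{z+1}}\,dt .
$$
The right side equals $\Lambda[\varphi-1](z)$ plus a function analytic in $\re z>0$.

Put $\varphi_*=\varphi_0e^{ip}$ and $s=-it$. For real $\mu>\rho$,
$$
\Lambda[s^\mu](z)=\frac{\sin(\pi(\mu-z)/2)}{\mu-z}.
$$
This is entire in $z$, and so are its derivatives in $\mu$. Now $ip(t)$ is a real polynomial in $s$. By \eqref{eq:kappa}, for every $N$ the function $\varphi_*-1$ is a finite real combination of terms $s^\mu\log^ks$ with $\mu\geqslant\alpha$, plus $O(t^N)$. Hence $\Lambda[\varphi_*-1]$ is entire.

Suppose that $\widehat g$ and $\widehat w$ have no poles in $\re z<\eta$, where $\eta\geqslant\alpha$. This is true for $\eta=\alpha$. With $h=-g+iw$ we have, on $(0,1]$,
$$
\varphi-\varphi_*=\varphi_*(e^h-1)=h+O(t^\rho|h|+|h|^2).
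$$
By Lemma~\ref{l:mellin}(c) and the Cauchy--Schwarz inequality, the transform of the error term converges absolutely for $\re z<\eta+\rho$. Therefore $\pi M(z)/\Gamma(1+z)$ differs by a function analytic in $0<\re z<\eta+\rho$ from
$$
F(z)=\Lambda[h](z)=\sin(\pi z/2)\,\widehat g(z)-\cos(\pi z/2)\,\widehat w(z).
$$

The function $F$ is meromorphic and has no real poles. By Landau's theorem \citep[Chapter~II, \S5]{Widder}, the real point on the boundary of convergence of the Laplace transform of a positive measure is singular. Apply this to the law of $\log|X|$ on the event $\{X<-1\}$. It follows that $M$ converges in the whole strip $0<\re z<\eta+\rho$, so $F$ has no poles there.

The sine and cosine do not vanish off the real axis. Hence a pole of either $\widehat g$ or $\widehat w$ in this strip must be a pole of both. Such a point satisfies $\re z=\alpha$, $m_A(z)>0$ and $m_B(z)>0$, which (iii) excludes. Thus $\eta$ may be replaced by $\eta+\rho$, and induction completes the proof.
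\end{proof}

\begin{lemma}\label{l:poly}
If $\beta=1$ and $p$ is a real odd polynomial of degree $k\geqslant5$, then $\varphi_0e^{ip}$ is not a characteristic function.
\end{lemma}

\begin{proof}
Write $\varphi_0(t)e^{ip(t)}=\Phi(t)=\exp\kappa(-it)$, where $\kappa-\kappa_0$ is a real polynomial with leading term $cs^k$. The function $\Phi$ is analytic in the upper half-plane and continuous in its closure.

Suppose that $\Phi$ is the characteristic function of $X$. Put $\varphi_+(t)=\mean[e^{itX};X\geqslant0]$ and $\varphi_-(t)=\mean[e^{itX};X<0]$. They are analytic in the upper and the lower half-plane respectively, and continuous up to the real line. On that line $\varphi_-=\Phi-\varphi_+$, so by Morera's theorem $\varphi_-$ extends to an entire function. A finite positive measure with an entire Fourier transform has all exponential moments \citep[Chapter~7]{Lukacs}. Hence $\mean e^{-sX}=e^{\kappa(s)}$ for $\re s>0$, and consequently $\re\kappa(s)\leqslant\kappa(\re s)$.

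Put $s=Re^{i\vartheta}$ and let $R\to\infty$. This gives $c\cos k\vartheta\leqslant c\cos^k\vartheta$ for $|\vartheta|<\pi/2$. The inequality fails at $\vartheta=2\pi/k$ if $c>0$, and at $\vartheta=\pi/k$ if $c<0$.
\end{proof}

\paragraph{Proof of Theorem~\ref{th:force}.}
Assume the conditions of the theorem, and let the outputs of $X$ be $\alpha$-stable. Centre $X$ if $\alpha>1$. By Lemma~\ref{l:apriori}, $T^A_au$ is a multiple of $t^\alpha$, and $T^B_av$ is a combination of $\omega(t)$ and $t$. The term $t$ is absent if $\alpha>1$.

By \eqref{eq:u} and Lemma~\ref{l:mellin}(a,b), the only pole of $\widehat u$ is a simple one at $\alpha$. By \eqref{eq:v} and Lemma~\ref{l:mellin}(a), $\widehat v$ can have poles only at $\alpha$ and, if $\alpha<1$, at $1$. The pole at $\alpha$ is at most simple if $\alpha\neq1$, and at most double if $\alpha=1$. If $\alpha<1$, the pole at $1$ is at most simple, because some $B_a(1)\neq0$.

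By Lemma~\ref{l:mellin}(d), $u$ is a multiple of $t^\alpha$ and $v$ is a combination of $\omega(t)$ and $t$. Then for each $n$ the function $\varphi(t)^n$ equals $\varphi(n^{1/\alpha}t)e^{ib_nt}$ for some real $b_n$. So $X$ is stable.

Conversely, suppose that the conditions fail at a point $\zeta$. Take $\beta=\gamma=0$ in \eqref{eq:cf}. If $\re\zeta=\alpha$ and $m_A(\zeta)>0$, use the first perturbation in \eqref{eq:q}. If $m_B(\zeta)>0$ and $\zeta\neq1$, use the second. In both cases \eqref{eq:same} holds by \eqref{eq:eigen}. In the remaining case, $\zeta=1>\alpha$ and $m_B(1)>0$, use $q(t)=it\log t$. Then $T^B_a\im q=B_a'(1)t$, so the outputs are only shifted and remain stable. In every case Lemma~\ref{l:interior} gives a non-stable law with $\alpha$-stable outputs. \qed

\paragraph{Proof of Theorem~\ref{th:rec}.}
\emph{Part I.} Assume (i) and (ii). Let $X$ have the same outputs as $P$, with both centred if $\alpha>1$, and write $\log\varphi-\log\varphi_0=-g+iw$. Then $T^A_ag=T^B_aw=0$.

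By (i) and Lemma~\ref{l:mellin}, $\widehat g$ is entire and $g=0$. By (ii), \eqref{eq:v} and Lemma~\ref{l:mellin}(a), the poles of $\widehat w$ obey the same restrictions as those of $\widehat v$ in the preceding proof. So $w$ is a combination of $\omega(t)$ and $t$, and $X$ is stable.

Conversely, suppose that (i) or (ii) fails. If the skewness is lost, then $T^B_a\omega=0$, and we may replace $\beta$ by $0$ without changing the outputs. So assume $|\beta|<1$. By \eqref{eq:eigen}, one of the functions \eqref{eq:q} satisfies \eqref{eq:same}; the third is needed only when $\alpha<1$ and $m_B(1)\geqslant2$. Lemma~\ref{l:interior} completes the proof.

\emph{Part II.} Replacing $X$ by $-X$ if necessary, assume $\beta=1$. If (iii) and (iv) hold, Lemma~\ref{l:landau} gives $\varphi=\varphi_0e^{ip}$, where $p$ is odd and has no cubic term. By Lemma~\ref{l:poly}, $p$ is linear. So $X$ is a shift of $P$.

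Suppose that (iii) fails at $\zeta=\alpha+iy$. Then $y\neq0$, since $A_a(\alpha)>0$. As in \citet{JMRS}, we perturb the L\'evy density, multiplying it by $1+\cos(y\log x)$. After an adjustment of the shift, this adds to $\log\varphi_0$ the function
$$
q(t)=\tfrac12C_0\bigl(\Gamma(-\zeta)(-it)^\zeta+\Gamma(-\bar\zeta)(-it)^{\bar\zeta}\bigr).
$$
Its real and imaginary parts are combinations of $t^\zeta$ and $t^{\bar\zeta}$, so \eqref{eq:same} holds. The new law is infinitely divisible and not stable.

Finally, suppose that (iv) fails at a real $\zeta>\alpha$. If $\zeta$ is not an odd integer, or if $m_B(\zeta)\geqslant2$, then the perturbation of Lemma~\ref{l:real} satisfies \eqref{eq:same}. Otherwise $\zeta=3$, and the perturbation of Lemma~\ref{l:cubic} does. In each case we obtain a non-stable law with the same outputs as $P$. \qed

\section{Application to Zolotarev's transformation}

\begin{cor}\label{c:zol}
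Let $0<\alpha<2$. The form $Z_\xi$ in \eqref{eq:zol} forces stability if and only if either $\alpha>1$, or $\alpha=1$ and $\log\xi/\log(1-\xi)$ is irrational. For every $\alpha$ it recognizes all totally skewed stable laws.
\end{cor}

\begin{proof}
Here $A(z)=1+\xi^z+(1-\xi)^z$ and $B(z)=1-\xi^z-(1-\xi)^z$. Neither vanishes for $\re z>1$, while $B(1)=0$. By Theorem~\ref{th:force}, this settles the case $\alpha\neq1$.

At $z=1+iy$, the function $B$ vanishes exactly when $\xi^{iy}=(1-\xi)^{iy}=1$, and $A$ vanishes exactly when both powers equal $-1$. For $y\neq0$, either event forces the ratio of logarithms to be rational. If the ratio is rational, the first event occurs. This settles the case $\alpha=1$.

The only real zero of $B$ is the simple zero at $1$, so the skewness is not lost and (iv) holds. Condition (iii) holds because $A+B=2$.
\end{proof}

Thus the choice $\xi=1/2$ fails at $\alpha=1$, whereas $\xi=1/4$ does not. For $\alpha<1$ and small $\eps\neq0$, an explicit counterexample is
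\begin{equation}\label{eq:example}
\varphi(t)=\exp\bigl\{-|t|^\alpha+i\eps t\cos(2\pi\log_2|t|)\bigr\}.
\end{equation}
By Lemma~\ref{l:interior} this is the characteristic function of a non-stable law, and the corresponding $Z_{1/2}$ is exactly symmetric stable. Every estimate or test computed from the transformed sample therefore has the same distribution as for stable data.

With $\cos(\pi\log_2|t|)$ in place of $\cos(2\pi\log_2|t|)$, the same formula gives a non-stable law for which $X_1+(X_2+X_3)/2$ is stable. This form has positive coefficients, and its function $A$ has no zeros on the line $\re z=\alpha$.

The defect for $\alpha<1$ cannot be removed by choosing other coefficients.

\begin{cor}\label{c:contrast}
Let $\alpha<1$ and $|\beta|<1$. No single form satisfying \eqref{eq:sum} and $\sum a_j=0$ recognizes the law \eqref{eq:cf}.
\end{cor}

\begin{proof}
If $B_a\equiv0$, then (ii) fails. Otherwise, Dirichlet's approximation theorem gives $y_n\to\infty$ with $|a_j|^{iy_n}\to1$ for every $j$. Hence $B_a(z+iy_n)\to B_a(z)$ locally uniformly. Since $B_a(1)=0$, Hurwitz's theorem gives zeros $z_n$ of $B_a$ with $z_n-iy_n\to1$. Again (ii) fails.
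\end{proof}

It can be removed by using a second form.

\begin{cor}\label{c:pair}
If $X_1-(X_2+X_3)/2$ and $X_1-(X_2+X_3+X_4)/3$ are both strictly stable with exponent $\alpha\in(0,2)$, then $X$ is stable.
\end{cor}

\begin{proof}
The functions $A$ are $1+2^{1-z}$ and $1+3^{1-z}$, and the functions $B$ are $1-2^{1-z}$ and $1-3^{1-z}$. Since $\log2/\log3$ is irrational, $m_A\equiv0$, and $m_B$ vanishes except for $m_B(1)=1$. For $\alpha\geqslant1$ Theorem~\ref{th:force} applies.

For $\alpha<1$, strict stability means that $T^B_av$ is a multiple of $t^\alpha$. By Lemma~\ref{l:mellin}(a), the pole of $\widehat v$ at $1$ is then at most simple. The proof of Theorem~\ref{th:force} applies without further change.
\end{proof}

The exceptional integers in (iv) also occur for simple forms. For an integer $k\geqslant2$ consider
$$
X_1-\tfrac12(X_2+\dots+X_{2^k+1}).
$$
Here $B(z)=1-2^{k-z}$ and $A+B=2$. By Theorem~\ref{th:rec}, for $\alpha<2$ this form recognizes no stable law with $|\beta|<1$. It recognizes the totally skewed laws if and only if $k$ is odd and $k\geqslant5$.

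\section{Conclusion}

Under the summability condition \eqref{eq:sum}, the zeros of the two series $A_a$ and $B_a$ determine exactly when stable outputs come from a stable input. The criterion covers all skewness values, coefficients of both signs, and families of forms. It also covers infinite forms, and so decides when a moving average with a stable marginal law must have stable innovations.

For the estimation of the characteristic exponent, the result separates two ranges. If $\alpha>1$, stability of the transformed variable $Z_\xi$ is equivalent to stability of the observations. If $\alpha<1$ it is not, but strict stability of the two forms in Corollary~\ref{c:pair} implies stability of the observations.

These statements concern exact equality of distributions. We have not estimated how far from stable an input can be when its outputs are only approximately stable. Nor have we treated infinite forms that are summable in the power $\alpha$ but in no smaller power.

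\end{document}
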